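# NONRECURSIVE LOWER BOUNDS FOR THE INFERENCE OF C-FINITE LANGUAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drášil's procedure infers a linear grammar from fragments of a language $L$ by means of a finite set of contexts $C$. It converges exactly when $L$ is $C$-finite and $C$ is complete. We prove three questions undecidable. The first is whether the procedure, with a given $C$, converges on some nonregular language; here $C$ may be restricted to consist of all pairs of letters of a given alphabet and of some contexts of length three. The second is whether it converges, with a given complete $C$, on one fixed even linear language. The third is whether it converges, with some $C$, on the language of a given deterministic linear grammar with five nonterminals. On the positive instances of each question, the least fragment length at which convergence is attained has no recursive bound.

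**Key words.** Grammatical inference, linear grammar, derivative, C-finite language, complete set of contexts, periodic tiling, undecidability.

**MS Classification.** 68Q45, 68Q32, 03D35.

## 1. INTRODUCTION

Derivatives of a language can serve as nonterminals of a linear grammar. Following an idea of M. Novotný, M. Drášil [6] based an inference procedure on this fact and characterized the pairs $(L,C)$ on which it converges. His theorem does not say how to test the condition, how to choose the contexts, or how long a fragment is needed.

In neighbouring settings such questions have effective answers. The contexts whose two parts have prescribed lengths give the fixed-rate linear languages of Amar and Putzolu [1], and Semenov [14] proved that two different rates have only regular languages in common. For two-tape automata whose head moves follow a regular control language, one can decide whether only recognizable relations arise [7], and whether one such class contains another [5]; see [13] for related definability problems. For deterministic linear languages, regularity is decidable [15] and inference from polynomial time and data is possible [9]. Synchronicity is decidable for deterministic two-tape automata [2]. The closest negative results concern nondeterministic transducers [3], [12] and the fragment length needed for arbitrary linear grammars [4].

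We show that the theorem of [6] has no effective version, even for very short contexts, a fixed language or deterministic grammars. Each of the following questions is undecidable, and on its positive instances the necessary fragment length has no recursive bound.

1. Does a given set of contexts of length at most three let the procedure infer any nonregular language (4.2)?
2. Does a given complete set of contexts let it infer one fixed even linear language (5.2)?
3. Does any set of contexts let it infer the language of a given deterministic linear grammar (5.4)?

For sets containing all pairs of letters, the length three in the first result is optimal (4.3). We also show that the analogue of Semenov's question is undecidable when the lengths of the contexts may depend on the letters read (4.4).

The first result rests on the periodic domino problem [8] and on a periodic test for nonregularity. Tests of this kind are known for deterministic pushdown automata [11], [15], but our languages need not be accepted by such automata, so Section 3 proves the version we need. Section 5 uses the textbook simulation of Turing machines by pairs of words. Keeping a state in the positions of the heads, as we do in 5.2, is a known device for stateless automata [10].

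## 2. PRELIMINARY DEFINITIONS AND NOTATION

Let $V$ be an alphabet, $\lambda$ the empty word and $x^R$ the reverse of $x$. A *context* is a pair $(u,v)$ of words, and its length is $|u|+|v|$. Contexts are multiplied by $(u,v)\circ(u',v')=(uu',v'v)$. We often write $\langle x,y\rangle$ for $(x,y^R)$, so that
$$\langle x,y\rangle\circ\langle x',y'\rangle=\langle xx',yy'\rangle .$$
A *set of contexts* $C$ is always finite and does not contain $(\lambda,\lambda)$. The monoid it generates is $[C]$. The *derivative* of $Q\subseteq V^*$ by $w=(u,v)$ is $Q_w=\{t;\ utv\in Q\}$, and $(Q_w)_{w'}=Q_{w\circ w'}$.

A language $L$ is *$C$-finite* if there are finitely many sets $L_w$ with $w\in[C]$. The set $C$ is *complete* with respect to $L$ if, for some $m$, every word longer than $m$ in any of these sets has the form $urv$ with $(u,v)\in C$. When both conditions hold, we call $C$ *admissible* for $L$. We then denote by

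- $n(L,C)$ the number of infinite sets $L_w$, $w\in[C]$;
- $l(L,C)$, for infinite $L$, the greatest length of a context $c\in C$ such that $L_{w\circ c}$ is infinite for some $w\in[C]$.

We call $C$ *total* if all but finitely many words over $V$ have the form $urv$ with $(u,v)\in C$. A total set is complete with respect to every language and admissible for every regular language. A linear grammar is *deterministic* if its rules have the forms $A\to aBv$ and $A\to a$, where $a\in V$, and no two rules for the same $A$ begin with the same letter.

We recall the procedure of [6]. The *$i$th fragment* $iQ$ consists of the words of $Q$ of length at most $i$. Let $P(i)$ consist of $iL$ and of the nonempty sets $(iL)_w$, $w\in[C]$. The nonterminals of the grammar $FG(L,C,i)$ are the members of $P(i)$ that are not fragments of other members. A *$C$-mapping* selects for each $X\in P(i)$ a nonterminal $\overline X$ of which $X$ is a fragment.

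Let $Q$ be a nonterminal, $c=(u,v)\in C$ and $Q_c\in P(i)$. The rule $Q\to u\overline{Q_c}v$ is included if every word of $u\overline{Q_c}v-Q$ is longer than
$$\max\{i-|w|;\ w\in[C],\ Q=(iL)_w\}.$$
The other rules are terminal and supply the words of $Q$ not covered in this way.

The procedure *converges at $k$* if, for some $C$-mapping, the grammars with $i\ge k$ coincide up to renaming of nonterminals. They then generate $L$. The least such $k$ is denoted by $d(L,C)$. A language is *FG-grammatizable* if the procedure converges on it for some $C$. We use two results of [6].

**(A)** For a fixed $C$, the procedure converges on $L$ if and only if $C$ is admissible for $L$ (Theorem 4.10 and its proof).

**(B)** If only finitely many of the sets $L_w$, $w\in[C]$, are infinite, then $L$ is $C$-finite (Lemma 4.4).

The next lemma turns lower bounds on $n(L,C)$ and $l(L,C)$ into lower bounds on $d(L,C)$.

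**2.1. Lemma.** *Let $C$ be admissible for an infinite language $L$ and let $k=d(L,C)$. Then $n(L,C)\le (k+1)^2(\operatorname{card}V)^k$ and $l(L,C)\le k$.*

**Proof.** Choose $j$ so that different sets $L_w$, $w\in[C]$, have different $j$th fragments. Suppose that $(iL)_w$ contains a word of length at least $j$ and is a fragment of $(iL)_{w'}$. Then $L_w$ and $L_{w'}$ have the same $j$th fragment, so they are equal.

Fix an infinite derivative and a shortest $w\in[C]$ giving it. By the preceding observation, for large $i$ the set $Q=(iL)_w$ is a nonterminal and the maximum displayed above equals $i-|w|$. Different infinite derivatives give different nonterminals.

Let $c=(u,v)\in C$ and let $L_{w\circ c}$ be infinite. For large $i$ the same observation gives $\overline{Q_c}\subseteq L_{w\circ c}$. Hence $u\overline{Q_c}v\subseteq L_w$, and the rule $Q\to u\overline{Q_c}v$ is included.

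Thus $FG(L,C,k)$ has at least $n(L,C)$ nonterminals and a rule whose context has length $l(L,C)$. Since this grammar generates $L$, the set $kL$ is nonempty, and so are all members of $P(k)$. A nonempty derivative of $kL$ can only come from a context of length at most $k$, and there are at most $(k+1)^2(\operatorname{card}V)^k$ such contexts. Both inequalities follow. □

## 3. RIGID TRACKS

A *track* is a pair $\xi=(\alpha,\beta)$ of infinite words over $V$. It is *ultimately periodic* if both words are. A context $\langle x,y\rangle$ *lies on* $\xi$ if $x$ is a prefix of $\alpha$ and $y$ is a prefix of $\beta$.

For a positive rational $\rho$, the track is *$\rho$-rigid* for $C$ if the numbers $|y|-\rho|x|$ are bounded as $\langle x,y\rangle$ ranges over the members of $[C]$ lying on $\xi$. We shall see that rigid tracks govern the existence of nonregular $C$-finite languages.

**3.1. Lemma.** *Let $C$ be admissible for a nonregular language $L$ and let $n=n(L,C)$. Then there are a derivative $Q=L_w$, $w\in[C]$, and a product $(u,v)$ of fewer than $2n$ members of $C$ such that*
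$$u\ne\lambda,\qquad Q_{(u,v)}=Q,\qquad Q_{(\lambda,v^p)}\ne Q\quad\text{for all }p\ge1 .$$

**Proof.** Suppose the contrary, and let $\ell$ be the greatest length of a member of $C$. Consider the finite graph whose vertices are the sets $L_w$, $w\in[C]$, with an edge $Q\to Q_c$ labelled by each $c\in C$.

Choose a strongly connected component $K$ containing a nonregular vertex, such that every edge leaving $K$ ends in a regular vertex. Derivatives of regular sets are regular, so all vertices of $K$ are nonregular. In particular $\operatorname{card}K\le n$. By completeness, every vertex satisfies
$$Q=F_Q\cup\bigcup_{(x,y)\in C}xQ_{(x,y)}y \tag{1}$$
with $F_Q$ finite. We shall show that the vertices of $K$ are regular.

(a) Call an edge inside $K$ *idle* if the left part of its label is empty, and *active* otherwise. For $Q\in K$, consider the paths from $Q$ that consist of idle edges followed by one active edge. Let $\Pi(Q)$ be the set of left parts of their labels. These are nonempty words of length at most $\ell$.

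Expand (1) repeatedly along idle edges, starting from $Q$. Let $Q^\circ\subseteq Q$ consist of the words obtained by finishing in some $F_{Q'}$ or with an edge leaving $K$. The right parts of the labels of idle paths between two given vertices form a regular set. Hence $Q^\circ$ is regular. Every word of $Q-Q^\circ$ has a prefix in $\Pi(Q)$.

(b) Let $x\in\Pi(Q)$ and take a shortest path witnessing this. It has at most $n$ edges, a label $(x,y)$ and an end $Q'\in K$. Return to $Q$ by at most $n-1$ further edges. The resulting closed path has a label $(u,v)$, where $u\neq\lambda$ and $y$ is a suffix of $v$.

By our supposition, $Q_{(\lambda,v^p)}=Q$ for some $p\ge1$. Writing $v^p=zy$, we get $Q_{(x,\lambda)}=Q_{(x,v^p)}=Q'_{(\lambda,z)}$. Therefore
$$Q=Q^\circ\cup\bigcup_{x\in\Pi(Q)}xQ'_{(\lambda,z)}, \tag{2}$$
where $Q'$ and $z$ depend on $Q$ and $x$.

(c) Let $B$ be $\ell$ plus an upper bound for the lengths of these finitely many words $z$. Put $X(Q,r)=Q_{(\lambda,r)}$ for $Q\in K$ and $|r|\le B$.

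If $|r|<\ell$, apply (2) to the words $tr$ with $|t|\ge\ell$. This expresses $X(Q,r)$ as the union of a regular set and of the sets $xX(Q',rz)$, in which $x\ne\lambda$.

If $|r|\ge\ell$, apply (1) instead. This expresses $X(Q,r)$ as the union of a regular set and of the sets $xX(Q_{(x,y)},r')$, where $(x,y)\in C$, $r=r'y$ and $Q_{(x,y)}\in K$. In each of these terms $x\neq\lambda$ or $|r'|<|r|$.

We have obtained a finite right-linear system of equations with regular constant terms. Induction on the pair $(|t|,|r|)$, ordered lexicographically, shows that every $t\in X(Q,r)$ belongs to the corresponding component of its least solution. So the sets $X(Q,r)$ form the least solution and are regular. In particular $Q=X(Q,\lambda)$ is regular, a contradiction. □

**3.2. Lemma.** *Let $\operatorname{card}V\ge2$ and let $C_1,\dots,C_m$ be total sets of contexts. The following statements are equivalent.*

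(i) *Some nonregular language is $C_j$-finite for every $j$.*

(ii) *Some ultimately periodic track is $\rho$-rigid for every $C_j$, with a common $\rho$.*

*If $L$ is a language as in* (i) *and the members of $C_1$ have length at most $\ell$, then the second word of the track can be chosen with an eventual period less than $2\ell\, n(L,C_1)$.*

**Proof.** (a) Assume (i) and apply 3.1 to $L$ and $C_1$. In the bracket notation, we obtain $Q=L_{\langle x,y\rangle}$ and nonempty words $u,v$ with $|v|<2\ell\,n(L,C_1)$ such that $Q_{\langle u,v\rangle}=Q$ and $Q_{\langle\lambda,v^p\rangle}\neq Q$ for all $p\ge1$.

The set $Q_{\langle u^a,v^b\rangle}$ depends only on $b-a$; denote it by $Q(b-a)$. Taking the derivative by $\langle\lambda,v\rangle$ increases the argument by one, and taking the derivative by $\langle u,\lambda\rangle$ decreases it by one. An equality $Q(k)=Q(k')$ with $k<k'$ would therefore give $Q(0)=Q(k'-k)$. Thus the sets $Q(k)$, $k\in\mathbb Z$, are pairwise different.

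Put $\xi=(xu^\omega,yv^\omega)$ and $\rho=|v|/|u|$. Let $w=\langle x',y'\rangle\in[C_j]$ lie on $\xi$. Choose the shortest $x'',y''$ such that $x'x''=xu^a$ and $y'y''=yv^b$ for some $a,b\ge0$. There are finitely many possible triples $(L_w,x'',y'')$. Such a triple determines $L_{w\circ\langle x'',y''\rangle}=Q(b-a)$, hence $b-a$, and hence
$$|y'|-\rho|x'|=(b-a)|v|+|y|-|y''|-\rho(|x|-|x''|).$$
So $\xi$ is $\rho$-rigid for $C_j$.

(b) Assume (ii). Passing to powers of the periods, write the track as $\xi=(xu^\omega,yv^\omega)$ with $|v|=\rho|u|$. Choose letters $a$ and $b$ different from the first letters of $u$ and $v$, respectively, and put
$$L=\{xu^k\,ab\,(yv^k)^R;\ k\ge0\}.$$
The word $xu^kab(yv^{k'})^R$ belongs to $L$ only if $k=k'$, so $L$ is not regular. Also $L_{\langle xu,yv\rangle}=L_{\langle x,y\rangle}$.

Let $w=\langle x',y'\rangle\in[C_j]$ and let $L_w$ be infinite. Then $w$ lies on $\xi$. As long as $|x'|\ge|xu|$ and $|y'|\ge|yv|$, we may delete one period from each part. This changes neither the derivative nor $|y'|-\rho|x'|$. The process ends with a context of bounded length, because one of its parts is short and $|y'|-\rho|x'|$ is bounded. Hence there are finitely many infinite derivatives, and $L$ is $C_j$-finite by (B). □

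**3.3. Example.** For $C=V^p\times V^q$ with $p,q\ge1$, every track is $\rho$-rigid for $\rho=q/p$ and for no other $\rho$. Applied to two such sets, 3.2 is Semenov's theorem [14].

## 4. SETS OF CONTEXTS AND PERIODIC TILINGS

A *tile system* is a finite nonempty set $T$ with two binary relations $H$ and $U$. A *tiling* is a mapping $t:\mathbb Z^2\to T$ such that $t(i,j)\,H\,t(i+1,j)$ and $t(i,j)\,U\,t(i,j+1)$ for all $i,j$. It has *period* $p\ge1$ if $t(i+p,j)=t(i,j+p)=t(i,j)$ for all $i,j$.

Gurevich and Koryakov [8] proved that the existence of a periodic tiling is undecidable. Each fixed period can be tested. Hence the least period $\pi(T)$, where it exists, is bounded by no recursive function of $\operatorname{card}T$.

A *helix* of a tile system is a periodic sequence $(s_i)_{i\in\mathbb Z}$ of tiles together with an integer $m$ such that
$$s_i\,H\,s_{i+1}\quad\text{and}\quad s_i\,U\,s_{i+m}\qquad\text{for all }i.$$
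By adding a multiple of the period we may always assume $m\ge0$.

**4.1. Lemma.** *From a tile system $T$ one can construct a tile system $S$ with $2(\operatorname{card}T)^2$ tiles such that:*

(i) *if $T$ has a periodic tiling, then $S$ has a helix;*

(ii) *if $S$ has a helix of period $p$, then $T$ has a tiling of period at most $p^2$.*

**Proof.** Put $S=T\times T\times\{0,1\}$. The second component will remember the first tile of a row, and the third will mark the end of the row. For $s=(a,b,\varepsilon)$ and $s'=(a',b',\varepsilon')$ define

- $sUs'$ if $aUa'$ and $\varepsilon=\varepsilon'$;
- $sHs'$, when $\varepsilon=0$, if $aHa'$ and $b=b'$;
- $sHs'$, when $\varepsilon=1$, if $aHb$ and $a'=b'$.

(i) Let $t$ have period $p$. For $0\le i<p$ put $s_{i+pj}=(t(i,j),t(0,j),\varepsilon)$, where $\varepsilon=1$ exactly if $i=p-1$. This is a helix with $m=p$.

(ii) The mapping $(i,j)\mapsto s_{i+mj}$ is a tiling by $S$ of period $p$, and its marks are constant in each column. If no column is marked, the first components form a tiling by $T$ of period $p$.

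Otherwise take consecutive marked columns $i_0<i_1$, so that $i_1-i_0\le p$. In each row, the second component is constant on the columns $i_0+1,\dots,i_1$ and equals the first component in column $i_0+1$. So the first components in this strip can be repeated horizontally. This gives a tiling of period $p(i_1-i_0)$. □

The *lag* of a context $\langle x,y\rangle$ is $|y|-|x|$.

**4.2. Theorem.** *Consider sets of contexts $C$, over arbitrary alphabets $V$, that consist of $V\times V$ and of some contexts of length three.*

(i) *It is undecidable whether there is a nonregular $C$-finite language, that is, whether the procedure with $C$ converges on some nonregular language.*

(ii) *Among the sets $C$ for which such languages exist, the minimum of $d(L,C)$ over these languages is bounded by no recursive function of $\operatorname{card}V$.*

**Proof.** Given $T$, take $S$ from 4.1 and put $V=S$. Let $C$ consist of the following contexts, where $a,a',b,b'\in V$:

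- all $\langle a,b\rangle$;
- $\langle a,bb'\rangle$ whenever $aUb$ or $bHb'$ fails;
- $\langle aa',b\rangle$ whenever $a\ne b$.

This set is total. The three kinds of contexts change the lag by $0$, $+1$ and $-1$, respectively.

(a) Suppose that $T$ has a periodic tiling. Take a helix of $S$ with $m\ge0$, put $\alpha=s_0s_1s_2\cdots$, and consider the track $(\alpha,\alpha)$. A context of lag $0$ lying on it cannot be prolonged along the track by a context of the third kind. A context of lag $m$ cannot be prolonged by one of the second kind. So all members of $[C]$ lying on the track have lags between $0$ and $m$. By 3.2 there is a nonregular $C$-finite language.

(b) Let $L$ be nonregular and $C$-finite, and put $n=n(L,C)$. By 3.2 there is an ultimately periodic $\rho$-rigid track $(\alpha,\beta)$ in which $\beta$ has an eventual period less than $6n$. Since $V\times V\subseteq C$, we have $\rho=1$.

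Let $\delta^-$ and $\delta^+$ be the least and the greatest lag of a member of $[C]$ lying on the track. By using $V\times V$, we see that all sufficiently long contexts on the track with either of these lags belong to $[C]$. Number the letters of $\alpha$ and $\beta$ from zero. The lag $\delta^-$ cannot be decreased and the lag $\delta^+$ cannot be increased, so for all large $i$
$$\alpha_i=\beta_{i+\delta^-},\qquad \alpha_i\,U\,\beta_{i+\delta^+},\qquad \beta_{i+\delta^+}\,H\,\beta_{i+\delta^++1}.$$
The periodic part of $\beta$ therefore extends to a helix with $m=\delta^+-\delta^-$. By 4.1, $T$ has a periodic tiling and
$$\pi(T)\le36\,n(L,C)^2 .$$

Statement (i) now follows from [8] and (A). Statement (ii) follows from the last inequality and 2.1. □

**4.3. Remark.** The length three cannot be lowered. Suppose that $\operatorname{card}V\ge2$, $V\times V\subseteq C$, and all members of $C$ have length at most two. The members outside $V\times V$ then have the form $\langle x,\lambda\rangle$ or $\langle\lambda,y\rangle$.

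A track $(\alpha,\beta)$ is $1$-rigid exactly when each such $x$ occurs only finitely often in $\alpha$ and each such $y$ only finitely often in $\beta$. The existence of an ultimately periodic track of this kind is decided by looking for cycles in two finite graphs. By 3.2, the question in 4.2 (i) is decidable for these sets.

In 4.2 several contexts may apply to one word. Call $C$ a *partition* if exactly one of its members lies on each track. Partitions are total, and the sets $V^p\times V^q$ of 3.3 are partitions.

**4.4. Theorem.** *Given two partitions $C_1,C_2$ over a given alphabet, with contexts of length at most five, it is undecidable whether some nonregular language is both $C_1$-finite and $C_2$-finite.*

**Proof.** Take $S$ from 4.1 and let $V$ consist of $S$ and a disjoint copy $\{\bar s;\ s\in S\}$. Call $\langle x,y\rangle$ *good* if $x=s\bar s$ and $y=\bar t\,t'$, where $s,t,t'\in S$, $sUt$ and $tHt'$. With $a,a',b$ ranging over $V$, put
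$$C_1=\{\langle a,a\rangle\}\cup\{\langle aa',b\rangle;\ a\ne b\},$$
$$C_2=\{\text{good contexts}\}\cup\{\langle x,yb\rangle;\ |x|=|y|=2,\ \langle x,y\rangle\text{ is not good}\}.$$
Both are partitions, so the members of $[C_j]$ lying on a given track form a single infinite chain. Along the chain for $C_1$ the lag never increases, and along the chain for $C_2$ it never decreases.

Suppose that $S$ has a helix with $m\ge0$, and put $\alpha=\beta=s_0\bar s_0s_1\bar s_1\cdots$. The lag in the first chain is always $0$. In the second chain the left parts have even length, the lag grows by at most one at a time, and at lag $2m+1$ every further factor is good. So the track is $1$-rigid for both sets.

Conversely, let an ultimately periodic track $(\alpha,\beta)$ be $\rho$-rigid for both sets. The first chain gives $\rho\le1$ and the second gives $\rho\ge1$. Hence both lags are bounded and eventually constant.

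The first chain then shows that $\alpha$ and $\beta$ have a common tail. The second eventually uses only good factors. Thus a tail of $\alpha$ has the form $s_0\bar s_0s_1\bar s_1\cdots$, and for a fixed integer $m$ and all large $k$ the factor $s_k\bar s_k$ is paired with $\bar s_{k+m}s_{k+m+1}$. So the periodic part of $(s_k)$ extends to a helix. The theorem follows from 3.2, 4.1 and [8]. □

## 5. A FIXED LANGUAGE, DETERMINISTIC LINEAR LANGUAGES

By a *machine* we mean a deterministic Turing machine that starts on the first cell of a blank one-way infinite tape, moves at every step, never leaves the tape, and visits infinitely many cells unless it halts. Any Turing machine can be brought into this form without affecting whether it halts on the blank tape; the last condition is met by adding a step counter.

Let $\sigma(M)\le\infty$ be the number of cells visited by $M$. Finiteness of $\sigma(M)$ is undecidable. Its finite values are bounded by no recursive function of the size of $M$, since otherwise one could run $M$ until it halts or exceeds the bound.

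**5.1. Lemma.** *From a machine $M$ one can construct disjoint alphabets $I,\Gamma$, morphisms $g,h:I^*\to\Gamma^*$, a word $z\in\Gamma^2$, and letters $e\in I$, $f\in\Gamma$ with $g(e)=h(e)=f$, such that the following assertions hold.*

(i) *For $i\in I$ we have $1\le|g(i)|\le2$ and $0\le|h(i)|-|g(i)|\le1$. The words $g(i)$ and $h(i)$ are equal or begin with different letters.*

(ii) *If $M$ halts, then $g(w)$ is a prefix of $zh(w)$ for only finitely many $w\in I^*$.*

(iii) *For all integers $\delta\ge0$ and $1\le m\le\sigma(M)$ there is $w\in I^*$ such that $g(w)$ is a prefix of $f^\delta zh(w)$ and $|zh(w)|-|g(w)|=m+1$.*

**Proof.** Write a configuration as the contents of the visited cells followed by a marker $\dashv$. The scanned symbol $a$ is replaced by a head letter $[q,a]$, where $q$ is the state. Let $z=[q_0,\sqcup]\dashv$ be the initial configuration, with $\sqcup$ the blank, and let $f$ be a new letter.

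The alphabet $I$ has one letter $i$ for each of the following pairs $(g(i),h(i))$, where $c$ ranges over the tape symbols:

- the *copying* pairs $(c,c)$, $(\dashv,\dashv)$ and $(f,f)$;
- $([q,a]c,\ b[q',c])$ and $([q,a]\dashv,\ b[q',\sqcup]\dashv)$, if in state $q$ on $a$ the machine writes $b$, enters $q'$ and moves right;
- $(c[q,a],\ [q',c]b)$, if it writes $b$, enters $q'$ and moves left.

Assertion (i) is clear.

(ii) Suppose $zh(w)=g(w)r$. By (i), every prefix of $w$ has such a remainder too, of length at least two. Appending a letter $i$ removes $g(i)$ from the front of the remainder and adds $h(i)$ at its end.

By induction, $r$ is a cyclic shift of the configuration reached after as many steps as $w$ has noncopying letters. Here we use that the left word of a noncopying pair does not begin with $\dashv$, so it occurs as an ordinary factor of the configuration. A head letter cannot be copied, so every run of copying letters is shorter than the current configuration. If $M$ halts, $|w|$ is therefore bounded.

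(iii) For consecutive configurations $K,K'$ there is a word with $g$-image $f^\delta K$ and $h$-image $f^\delta K'$. Concatenating such words gives $w$ with $f^\delta zh(w)=g(w)f^\delta K$, where $K$ is any prescribed configuration of the computation. Choose $K$ with $m$ cells. □

**5.2. Theorem.** *Let $L\subseteq\{0,1,2,\#\}^*$ be the even linear language generated by*
$$S\to02\,S\,20\mid12\,S\,21\mid\#.$$
*For a total set $C$, it is undecidable whether the procedure converges on $L$. Among the total sets for which it does, $d(L,C)$ is bounded by no recursive function of the sum of the lengths of the members of $C$.*

**Proof.** Put $D=\{02,12\}^*$, so that $L=\{X\#X^R;\ X\in D\}$. Given $M$, apply 5.1 and take a new letter $\diamond$. Let $\kappa$ be a morphism that maps the letters of $\Gamma\cup\{\diamond\}$ to different words of $D$ of equal length. Let $C$ consist of

1. $\langle\kappa(\diamond),\kappa(\diamond z)\rangle$ and all $\langle\kappa(g(i)),\kappa(h(i))\rangle$, $i\in I$;
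2. all $\langle a,b\rangle$, where $a,b$ are letters not both equal to $2$;
3. all $\langle2a,2b\rangle$, where $a,b$ are letters.

The last two kinds make $C$ total.

Every $\langle x,y\rangle\in[C]$ satisfies $|x|\le|y|$. Its derivative is infinite exactly when $y$ is a prefix of a word of $D$ and $y=xr$ for some $r$. In that case
$$L_{\langle x,y\rangle}=\{rX\#X^R;\ yX\in D\}.$$
This set determines the lag $|r|$, and it is determined by $r$ and the parity of $|y|$. By (B), $L$ is $C$-finite if and only if the members of $[C]$ with infinite derivatives have bounded lags.

Consider a product of members of $C$ whose derivative is infinite. Its initial subproducts have infinite derivatives too. While only factors of the first kind occur, both parts have even length, and no factor of the third kind can follow. After a factor of the second kind both lengths are odd, and from then on only factors of the third kind are possible. The second and third kinds preserve the lag. It therefore suffices to consider products of the first kind, which we decode by $\kappa$.

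By 5.1 (i), such a product uses only pairs of equal words until the pair $(\diamond,\diamond z)$ occurs. Afterwards the remainder is nonempty and does not contain $\diamond$, so this pair cannot occur again. The subsequent factors spell a word $w\in I^*$, and the derivative is infinite exactly when $g(w)$ is a prefix of $zh(w)$.

By 5.1 (ii), the lags are bounded if $M$ halts. By 5.1 (iii) with $\delta=0$, they take at least $\sigma(M)$ values. Hence $C$ is admissible if and only if $M$ halts, and then $n(L,C)\ge\sigma(M)$. Now apply (A) and 2.1. □

In 5.2 the difficulty can be avoided by a better choice of contexts. Our last construction allows no such choice. Say that $\xi$ is a *track of* a language $Q$ if $Q_w$ is infinite for every context $w$ lying on $\xi$.

**5.3. Lemma.** *Let $C$ be admissible for $L$, let $Q$ be a derivative of $L$ by a member of $[C]$, and let $\xi$ be a track of $Q$. Then there is an infinite chain of contexts lying on $\xi$ that starts with $(\lambda,\lambda)$, and in which each step multiplies on the right by a member of $C$ of length at most $l(L,C)$.*

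**Proof.** Let $w\in[C]$ lie on $\xi$. Take words $x,y$, each longer than every member of $C$, such that $w\circ\langle x,y\rangle$ lies on $\xi$. Take a long word $t\in Q_{w\circ\langle x,y\rangle}$. By completeness, the word $xty^R\in Q_w$ equals $x_1ry_1^R$ for some $c=\langle x_1,y_1\rangle\in C$. Then $x_1$ and $y_1$ are prefixes of $x$ and $y$, so $w\circ c$ lies on $\xi$. Hence $Q_{w\circ c}$ is infinite and $|c|\le l(L,C)$. □

**5.4. Theorem.** *From a machine $M$ one can construct a deterministic linear grammar with five nonterminals whose language $L$ has the following properties.*

(i) *If $M$ halts, then some set of contexts is admissible for $L$.*

(ii) *Every set $C$ admissible for $L$ satisfies $\sigma(M)\le10\,n(L,C)\,l(L,C)$.*

*Consequently, FG-grammatizability is undecidable for the languages of such grammars. For those that are FG-grammatizable, $\min_C d(L,C)$ is bounded by no recursive function of the size of the grammar.*

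**Proof.** Apply 5.1 and take new letters $0,1,s,s',\#$. The grammar has the start symbol $S$ and the following rules, where $i$ ranges over $I$:
$$
\begin{aligned}
S&\to0A_0\mid1A_1,\\
A_0&\to eA_0f\mid sB_g\mid s'B_hz^R, &\qquad B_g&\to iB_g\,g(i)^R\mid\#,\\
A_1&\to eA_1f\mid sB_hz^R\mid s'B_g, & B_h&\to iB_h\,h(i)^R\mid\#.
\end{aligned}
$$
We identify each nonterminal with the language it generates. Extend the morphisms by $g(s)=\lambda$ and $h(s)=z$. The words of $A_0$ without $s'$ are then the words $x\#g(x)^R$ with $x\in e^*sI^*$, and those of $A_1$ are the words $x\#h(x)^R$. Exchanging $0$ with $1$ and $s$ with $s'$ maps $L$ onto itself.

(i) By 5.1 there is $k$ such that, for every $w\in I^k$, neither of the words $g(w)$ and $zh(w)$ is a prefix of the other. Let $C$ consist of

- $(0,\lambda)$ and $(1,\lambda)$;
- $\langle i,g(i)\rangle$ and $\langle i,h(i)\rangle$ for $i\in I$;
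- $\langle\tau w,g(w)\rangle$ and $\langle\tau w,zh(w)\rangle$ for $\tau\in\{s,s'\}$ and $w\in I^k$.

Apply a member of $C$ to one of $L,A_0,A_1,B_g,B_h$. If the context is produced by a derivation from that nonterminal, the derivative is again one of these five languages. Otherwise the derivative is empty, by the choice of $k$ and by 5.1 (i). In each of the five languages, all but finitely many words have the form $urv$ with $(u,v)\in C$. So $C$ is admissible.

(ii) Let $C$ be admissible, $n=n(L,C)$ and $l=l(L,C)$.

(a) We first pass the initial letter. For $b\in\{0,1\}$, the pair $(be^\omega,f^\omega)$ is a track of $L$. Take a chain on it as in 5.3. The infinite sets $L_{\langle\lambda,f^j\rangle}$ are pairwise different, since $0e^js\#$ belongs only to the $j$th of them. Within $n$ steps the chain therefore reaches a context $\langle be^{\mu_b},f^{\nu_b}\rangle$.

Let $Q_b$ be the derivative of $L$ by this context and put $\delta_b=\mu_b-\nu_b$. Then $|\delta_b|\le nl$. By the symmetry of $L$ we may assume that $\delta=\delta_1-\delta_0\ge0$.

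(b) Next we find a long stretch common to $Q_0$ and $Q_1$. Let $1\le m\le\sigma(M)$ be an integer, and take $w$ from 5.1 (iii) for $m$ and $\delta$. Put
$$X=e^{nl}sw,\qquad Y=f^{nl+\delta_0}g(w),\qquad Y'=f^{nl+\delta_1}zh(w).$$
Then $Y$ is a prefix of $Y'$, $|Y|=|g(X)|+\delta_0$, and $|h(X)|-|g(X)|=m+1$. For every $t\in I^*$ we have
$$Xt\#(Yg(t))^R\in Q_0,\qquad Xt\#(Y'h(t))^R\in Q_1. \tag{3}$$
In particular $(Xe^\omega,Yf^\omega)$ is a track of $Q_0$. Take a chain $\langle x_k,y_k\rangle$, $k\ge0$, on it as in 5.3. Let $r$ be the last index with $|x_r|\le|X|$ and $|y_r|\le|Y|$.

(c) The chain must keep pace with both morphisms. For $k\le r$ put
$$p_k=|y_k|-|g(x_k)|,\qquad q_k=|y_k|-|h(x_k)|.$$
By (3), the derivatives of $Q_0$ and $Q_1$ by $\langle x_k,y_k\rangle$ are infinite and contain words without $s'$. Any such word $x\#y^R$ of the first derivative satisfies $p_k=\delta_0+|g(x)|-|y|$. So the first derivative determines $p_k$, and likewise the second determines $q_k$.

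Each of the two sequences therefore takes at most $n$ values. Each starts at $0$ and changes by at most $3l$ in a step. Hence
$$|p_r|,\ |q_r|\le3l(n-1).$$

(d) Write $X=x_rx'$. If $|x_{r+1}|>|X|$, then $|x'|<l$. Otherwise $|y_r|>|Y|-l$, and so
$$|g(x')|<p_r-\delta_0+l\le4nl .$$
The morphism $g$ erases only $s$, which occurs once in $X$. Thus $|x'|\le4nl$ in both cases. Finally $|h(x')|-|g(x')|\le|x'|+1$, whence
$$m+1=(p_r-q_r)+|h(x')|-|g(x')|\le6nl+4nl+1 .$$
This proves (ii).

By (i), (ii) and (A), $L$ is FG-grammatizable exactly when $M$ halts. The last assertion follows from (ii) and 2.1. □

**5.5. Remark.** The lower bounds hold for every $C$-mapping, and in 5.4 for every choice of contexts. They concern the method of [6] rather than all learning algorithms, since the languages in 5.2 and 5.4 belong to the class inferred in [9]. The alphabet is fixed in 5.2 and is part of the input in 4.2, 4.4 and 5.4.

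## REFERENCES

[1] V. Amar, G. Putzolu: *Generalizations of regular events.* Information and Control 8 (1965), 56–63.

[2] P. Bergsträßer, M. Ganardi: *Revisiting membership problems in subclasses of rational relations.* arXiv:2304.11034.

[3] E. Burjons, F. Frei, M. Raszyk: *From finite-valued nondeterministic transducers to deterministic two-tape automata.* arXiv:2005.13710.

[4] T. Chen, T. Ma, Z. Li: *Non-asymptotic length generalization.* arXiv:2506.03085.

[5] M. E. Descotte, D. Figueira, G. Puppis: *Resynchronizing classes of word relations.* Proc. ICALP 2018.

[6] M. Drášil: *A grammatical inference for C-finite languages.* Arch. Math. (Brno) 25 (1989), 163–173.

[7] D. Figueira, L. Libkin: *Synchronizing relations on words.* Theory Comput. Syst. 57 (2015), 287–318.

[8] Yu. Sh. Gurevich, I. O. Koryakov: *Remarks on Berger's paper on the domino problem.* Siberian Math. J. 13 (1972), 319–321.

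[9] C. de la Higuera, J. Oncina: *Inferring deterministic linear languages.* Proc. COLT 2002, LNCS 2375, 185–200.

[10] O. H. Ibarra, J. Karhumäki, A. Okhotin: *On stateless multihead automata: hierarchies and the emptiness problem.* Theoret. Comput. Sci. 411 (2010), 581–593.

[11] P. Jančar, J. Šíma: *Simplest non-regular deterministic context-free language.* arXiv:2102.10416.

[12] D. Kuperberg, J. Martens: *Regular resynchronizability of origin transducers is undecidable.* arXiv:2002.07558.

[13] C. Löding, S. Winter: *Resynchronized uniformization and definability problems for rational relations.* arXiv:2104.12508.

[14] A. L. Semenov: *Regularity of languages k-linear for various k.* Dokl. Akad. Nauk SSSR 215 (1974), 278–281.

[15] R. E. Stearns: *A regularity test for pushdown machines.* Information and Control 11 (1967), 323–340.
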